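# An analysis of count-based exploration beyond the discount horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** MBIE-EB explores by adding a bonus $\beta/\sqrt n$ to its rewards and planning with a discount factor $\gamma$. Its PAC guarantee concerns rewards within about $1/(1-\gamma)$ steps. This paper asks where the algorithm goes when every reward is farther away. For a class of deterministic MDPs that includes all trees, we determine its visit frequencies exactly, with a finite-time error bound. It follows that, for every fixed $0<\gamma<1$, planning on the bonus can be exponentially slower than both acting at random and not planning at all. The bonus $-\ln n$ avoids this defect: in every reversible deterministic MDP, it essentially raises the stationary distribution of the random walk to the power $(1-\gamma)/(1+\gamma)$. We also prove that MBIE-EB has polynomial coverage time in stochastic MDPs whose random walk is symmetric and has polynomial commute times.

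*Keywords:* Reinforcement learning; Exploration bonus; Markov Decision Processes; Cover time

## 1. Introduction

Strehl and Littman [16] introduced MBIE-EB and proved that it is PAC-MDP. The algorithm follows a single trajectory, without resets, and acts optimally for its discounted empirical model with a count-based bonus. That bonus has since become a standard tool for problems with sparse rewards [2].

In such problems the nearest reward may lie far outside the agent's horizon, where the PAC guarantee is silent. Each action is then chosen for nearby novelty, and it is not clear what these local choices add up to. Does the agent eventually spread over the whole environment? Is it at least as good as a random walk?

### 1.1. The balance across one edge

An informal calculation suggests the answer. Suppose that $k$ actions lead from $s$ to $s'$ and $\bar k$ actions lead back. Suppose also that each direction has been used $f$ times, evenly over its actions, and that both directions are currently greedy. Then
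$$V(s)=\beta\sqrt{k/f}+\gamma V(s'),\qquad V(s')=\beta\sqrt{\bar k/f}+\gamma V(s),$$
and therefore
$$\frac{V(s)}{V(s')}=\frac{x+\gamma}{1+\gamma x},\qquad x=\sqrt{k/\bar k}.$$

Values scale as inverse square roots of counts. So where a random walk favors $s'$ by the factor $x^2$, we expect MBIE-EB to favor it by $((x+\gamma)/(1+\gamma x))^2$. Planning weakens every local bias, but it does so nonlinearly. Biases that cancel for the random walk need not cancel for the planner.

The difficulty is to prove that the agent reaches this balance, although its policy changes at every step and it may leave a region for long periods.

### 1.2. Markov Decision Processes

We consider MDPs with $S\ge2$ states, $A$ actions per state, and transition distributions $P_{s,a}$. The *horizon* is $H=1/(1-\gamma)$. The *random policy* chooses actions uniformly. We assume that its transition matrix $P$ is irreducible, and write $\pi$ for its stationary distribution.

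The MDP is *reversible* if $\pi(s)P(s,s')=\pi(s')P(s',s)$ for all $s,s'$. It is *symmetric* if $P$ is a symmetric matrix. The letter $C$ denotes an absolute constant that may change between occurrences.

### 1.3. Overview of main results

Theorem 1 gives the exact visit frequencies in a class of deterministic MDPs, for every discount, every tie-breaking rule, and a family of bonuses running from $1/\sqrt n$ to $-\ln n$. It has three consequences.

- It gives the exact exponential cost of moving against a constant current (Corollary 1).
- There are chains with an almost uniform $\pi$ on which MBIE-EB needs exponential time to find a reward, for every fixed $0<\gamma<1$. The random policy, and MBIE-EB with $\gamma=0$, need polynomial time (Corollary 2).
- With the logarithmic bonus, every reversible deterministic MDP is covered in time $(\pi_{\max}/\pi_{\min})^{1/(2H-1)}$, up to polynomial factors (Corollary 3).

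Theorem 2 treats stochastic transitions, which the agent must learn as it goes. In every symmetric MDP, MBIE-EB equalizes its counts in time polynomial in $S$, $A$, $H$ and the commute time of the random policy. This covers slippery grid mazes whose diameter is arbitrarily larger than the horizon.

### 1.4. Related work

At $\gamma=0$, MBIE-EB takes a least-used action, and so is essentially a rotor walk. Rotor walks reproduce the stationary distribution of the corresponding Markov chain [9]. They, and the least-used-edge rule, cover undirected graphs in time proportional to the number of edges times the diameter [17,4]. In that special case those bounds are sharper than ours. Fang et al. [7] compare a least-used rule with the random walk on several graph families. Moving to the least-visited neighboring vertex can take superpolynomial time [11]. None of these rules plans over a discounted future.

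Doshi et al. [6] prove limit theorems for a self-repelling walk built from a known reversible kernel. The idea that a symmetric interaction yields a potential function is standard for such walks [3], and we borrow it in Lemma 6.

Hazan et al. [8] use negative log-density rewards to maximize the entropy of the occupancy measured from an initial distribution. Without resets, the discounted occupancy that the agent plans for differs from the long-run occupancy that generates its counts. Adamczyk et al. [1] adopt an average-reward objective because of this difference. Zhang et al. [18] observe that count bonuses favor long corridors in an episodic example. Liu and Brunskill [15] give conditions under which random exploration is efficient.

We know of no earlier formula for the visit frequencies of MBIE-EB with $\gamma>0$, and no earlier polynomial coverage bound for it beyond the horizon.

## 2. Performance metrics

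If all rewards are at least $D$ steps from $s$, then $V^*(s)\le H\gamma^D$. Every policy is therefore $\epsilon$-optimal at $s$ unless $\epsilon<H\gamma^D$. At that accuracy, the sample-complexity bound of [16] grows like $\gamma^{-3D}$, and bounds with the optimal dependence on $\epsilon$ [12] grow like $\gamma^{-2D}$. Average loss has the same limitation, since it also compares with $V^*$.

Until its first nonzero reward, an agent behaves exactly as it would if all rewards were zero. We therefore study that case and measure coverage directly.

**Definition 1.** The **coverage time** $\tau_j$ is the number of steps after which every state-action pair has first been experienced at least $j$ times.

Values $j>1$ matter when rewards are random, because one experience may not reveal them.

## 3. Formal description of the algorithm

We place no limit on the model size, as in the experiments of [16]. Let $n_t(s,a)$ count the experiences of $(s,a)$ before step $t$, and let $\hat P_{s,a}$ be the current empirical distribution. The bonus is $\beta F(\sqrt n)$, where $\beta>0$ and
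$$F(y)=y^{-p}\quad(0<p\le1),\qquad F(y)=-\ln y\quad(p=0).$$
**MBIE-EB is the case $p=1$.**

After multiplication by $(1-\gamma)/\beta$, the action values solve
$$q_t(s,a)=\begin{cases}(1-\gamma)F\big(\sqrt{n_t(s,a)}\big)+\gamma\hat P_{s,a}v_t,& n_t(s,a)\ge1,\\ F(1/\kappa),& n_t(s,a)=0,\end{cases}\tag{1}$$
where $v_t(s)=\max_a q_t(s,a)$. The agent takes a maximizing action and breaks ties arbitrarily.

The parameter $\kappa>0$ specifies the initialization. The initial value $1/(1-\gamma)$ of [16] corresponds to $\kappa=1/\beta$. Section 4 assumes $\kappa\ge1$, which says that nothing is valued above an untried action. This holds for $\beta\le1$, including both settings reported in the experiments of [16]. For larger $\beta$ it requires raising the initial value. Section 5 allows every $\kappa>0$.

Counts and values without a time subscript refer to the end of a run of $T$ steps, unless a particular step is under discussion.

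## 4. Analysis of deterministic MDPs

### 4.1. The visit frequencies

For $e=(s,s')$, let $k(e)$ be the number of actions leading from $s$ to $s'$, and put $\bar e=(s',s)$. We call $e$ an *arc* if $k(e)>0$, and call its actions *parallel*. Loops are allowed. We assume that $\bar e$ is an arc whenever $e$ is. An *edge* is a pair $\{e,\bar e\}$ with $e\ne\bar e$, and $D$ is the diameter of the resulting graph.

Define
$$W(x,y)=F^{-1}\!\left(\frac{F(x)+\gamma F(y)}{1+\gamma}\right),\qquad g(x)=\frac{W(x,1)}{W(1,x)}.$$
The function $W$ is a weighted power mean, so it is nondecreasing and homogeneous of degree one. We have $g(1/x)=1/g(x)$, and explicitly
$$g(x)=\left(\frac{x^p+\gamma}{1+\gamma x^p}\right)^{1/p}\quad(p>0),\qquad g(x)=x^{(1-\gamma)/(1+\gamma)}\quad(p=0).$$
For each arc, put
$$x_e=\sqrt{k(e)/k(\bar e)},\qquad \omega(e)=W\big(k(e)^{-1/2},k(\bar e)^{-1/2}\big).$$

**Definition 2.** A **profile** is a positive function $h$ on states such that $h(s')/h(s)=g(x_e)$ for every arc $e=(s,s')$. For an action $a$ on this arc, set
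$$\mu(e)=\frac{h(s)^2}{\omega(e)^2},\qquad \nu(s,a)=\frac{\mu(e)}{k(e)}.$$
We scale $h$ so that $\nu$ sums to one.

Since $g(x_e)=\omega(\bar e)/\omega(e)$, we have $\mu(e)=\mu(\bar e)$. Also, $\nu(s,a)$ is within a factor $A$ of $h(s)^2$. A profile exists in each of the following cases:

- The graph is a tree, apart from loops.
- The MDP is symmetric. Then $h$ is constant and $\nu$ is uniform.
- The MDP is reversible, and $p=0$ or $\gamma=0$. Then $x_e^2=\pi(s')/\pi(s)$, so $h^2\propto\pi^{(1-\gamma)/(1+\gamma)}$.

**Theorem 1.** *Let $0\le p\le1$, $0\le\gamma<1$ and $\kappa\ge1$, and suppose that a profile exists. For $T\ge1$, put $\Lambda=HSA^{3/2}\ln(4\kappa AT)$. After $T$ steps of any run, every state-action pair satisfies*
$$\left|\sqrt{\frac{n(s,a)}{\nu(s,a)}}-\sqrt T\right|\le C\sqrt{\frac{D\Lambda}{\nu_{\min}}}.\tag{2}$$
*In particular, $n(s,a)/T\to\nu(s,a)$. With $\Lambda$ evaluated at $T=\tau_j$,*
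$$\big|\sqrt{\nu_{\min}\tau_j}-\sqrt j\big|\le C\sqrt{D\Lambda}.\tag{3}$$

The proof works with the *level* $z_t(s)=F^{-1}(v_t(s))$, which is an effective square-root count at $s$. The calculation in Section 1.1 can fail on an edge in two ways: the directions may have unequal counts, or returning may be far from greedy. Lemma 2 charges both failures to changes of $\ln(z_t/h)$ along the trajectory, and these changes telescope. Lemma 3 deduces that each edge determines the levels of its endpoints.

### 4.2. Proof of the frequency formula

Let $f_t(e)$ be the number of uses of arc $e$ before step $t$. In this section, $\ell=\ln(4\kappa AT)$.

**Lemma 1.**

(a) *Levels are nondecreasing in time and stay in $[1/\kappa,\sqrt T]$ during the run. Experiencing a pair with count $n\ge1$ multiplies any level by at most $\sqrt{1+1/n}$.*

(b) *All actions at a state have been tried after $2A$ steps from that state. From then on, an action chosen on an outgoing arc $e$ has count $\lfloor f_t(e)/k(e)\rfloor$. Counts of parallel actions never differ by more than two.*

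**Proof.** A level is the minimum, over action sequences, of a discounted power mean of square-root counts. On reaching an untried pair, all remaining weight is placed on $1/\kappa$, which is at most every square-root count of a tried pair. Part (a) follows from the monotonicity and homogeneity of power means.

An action tried at least twice has value strictly below $F(1/\kappa)$. Thus no count at a state exceeds two until all its actions have been tried, at which point they all equal one or two. Afterwards, a less-used action is strictly preferred to a parallel one. This proves (b). □

Call step $t$ *regular* if all actions at $s_t$ and $s_{t+1}$ were tried before it. At most $2SA$ steps start at a state with an untried action. Every other irregular step immediately precedes such a step. Hence at most $4SA$ steps are irregular.

Consider a regular step along a non-loop arc $e=(s,s')$. Abbreviate $k=k(e)$, $\bar k=k(\bar e)$, $f=f_t(e)$, $\bar f=f_t(\bar e)$ and $n=\lfloor f/k\rfloor$. The chosen action is greedy, and some return action has count at most $\bar f/\bar k$. Therefore there is a $\sigma_t\in(0,1]$ such that, with $\bar y=\sigma_t\sqrt{\bar f/\bar k}$,
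$$v_t(s)=(1-\gamma)F(\sqrt n)+\gamma v_t(s'),\qquad v_t(s')=(1-\gamma)F(\bar y)+\gamma v_t(s).$$
Solving gives
$$z_t(s)=W(\sqrt n,\bar y),\qquad z_t(s')=W(\bar y,\sqrt n).\tag{4}$$

Put $\rho_t=2\sqrt{\bar f}/(\sqrt f+\sqrt{f+1})$. The step changes $(\sqrt f-\sqrt{\bar f})^2$ by exactly $1-\rho_t$. Define the *defect* of an edge by
$$\Lambda_e=\Big(\sqrt{f(e)}-\sqrt{f(\bar e)}\Big)^2+\sum_t\rho_t(1-\sigma_t),$$
where the counts are final and the sum runs over regular steps along $e$ or $\bar e$. For loops, set $\Lambda_e=0$.

**Lemma 2.** *The defects of all edges sum to at most $C\Lambda$.*

**Proof.** Differentiation gives, also for $p=0$,
$$c(x):=\frac{xg'(x)}{g(x)}=\frac{1-\gamma^2}{1+\gamma^2+\gamma(x^p+x^{-p})}.$$
Thus $0<c(x)=c(1/x)\le1$. In particular, $c_e=c(x_e)$ is the same for both directions of an edge, and $c_e\ge1/(2H\sqrt A)$. Because $p\le1$, the function $c(x)/x$ is decreasing, so $\ln g$ is concave.

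At a regular non-loop step, $\bar y/\sqrt n=x_e\sigma_t\rho_t\lambda$, where
$$\lambda=\frac{\sqrt f+\sqrt{f+1}}{2\sqrt{kn}}\in\big[1,\sqrt{1+1/n}\,\big].$$
Using Eq. (4), then $c\le1$, and then concavity, we obtain
$$\ln\frac{z_t(s')}{z_t(s)}=\ln g(x_e\sigma_t\rho_t\lambda)\le\frac1{2n}+\ln g(x_e)+c_e(\sigma_t\rho_t-1).$$
With $U_t=\ln(z_t/h)$, this reads
$$c_e\big[(1-\rho_t)+\rho_t(1-\sigma_t)\big]\le U_t(s_t)-U_t(s_{t+1})+\frac1{2n}.\tag{5}$$

Summing over all steps, regular or not,
$$\sum_{t=1}^T\big[U_t(s_t)-U_t(s_{t+1})\big]=U_1(s_1)-U_{T+1}(s_{T+1})+\sum_{t=1}^T\ln\frac{z_{t+1}(s_{t+1})}{z_t(s_{t+1})}.$$
Across an edge, $\ln h$ changes by at most $\frac12\ln A$. The boundary term is therefore at most $S\ell$. By Lemma 1(a), the experiences of any one pair contribute at most $\ell+\sum_{n\le T}1/(2n)\le2\ell$ to the last sum.

On the left, loops contribute zero and each irregular step contributes at least $-\ell$. Consequently, the right side of Eq. (5), summed over regular non-loop steps, is at most $CSA\ell$.

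An irregular step increases $(\sqrt f-\sqrt{\bar f})^2$ by at most one. Hence $\sum c_e\Lambda_e\le CSA\ell$, and the lower bound on $c_e$ finishes the proof. □

**Lemma 3.** *At the end of the run, every arc $e=(s,s')$ satisfies*
$$\big|z(s)/\omega(e)-\sqrt{f(e)}\big|\le C\sqrt{\Lambda_e+A}.$$

**Proof.** Let $f^-$ and $f^+$ be the smaller and larger of $f(e)$ and $f(\bar e)$. Their square roots differ by at most $\sqrt{\Lambda_e}$.

Every action on $e$, including an untried one, has value at least $(1-\gamma)F(\sqrt{n+1})+\gamma v(s')$, where $n$ is its count. The least-used one has $n+1\le(f^++A)/k(e)$. Combining this with the same inequality for $\bar e$ gives
$$z(s)\le\omega(e)\sqrt{f^++A}.$$
This proves the upper bound.

For the lower bound, put $B=\Lambda_e+2A$. We may assume $f^->64B$, since otherwise $z(s)\ge0$ suffices. If $e$ is a loop, its last use is regular. At that step the level equals the square root of the chosen action's count, which is at least $\omega(e)\sqrt{f(e)-A}$. Levels never decrease, so this settles loops.

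Otherwise, let $\Delta=\lceil\sqrt{Bf^-}\rceil\le f^-/4$. Consider the first moment when both directions have been used at least $f^--\Delta$ times. One direction has then been used exactly that often. Its next $\Delta$ uses occur within the run, are regular, and have $\rho_t\ge1/2$. By the definition of the defect, one of them has $1-\sigma_t\le2\Lambda_e/\Delta$.

Whichever direction that step takes, Eq. (4) and homogeneity give
$$\frac{z_t(s)}{\omega(e)}\ge\sigma_t\sqrt{f^--\Delta-A}\ge\sqrt{f^-}\left(1-\frac{2\Lambda_e}{\Delta}-\frac{\Delta+A}{f^-}\right)\ge\sqrt{f^-}-5\sqrt B.$$
The final level is at least as large. □

**Proof of Theorem 1.** Put $Z=z/h$. Dividing Lemma 3 by $\sqrt{\mu(e)}\ge\sqrt{\nu_{\min}}$ gives
$$\Big|Z(s)-\sqrt{f(e)/\mu(e)}\Big|\le C\sqrt{(\Lambda_e+A)/\nu_{\min}}.$$
Apply this also to $\bar e$, and use $\mu(e)=\mu(\bar e)$. It follows that $|Z(s)-Z(s')|$ obeys a bound of the same form.

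Sum along a shortest path. By Cauchy–Schwarz, Lemma 2 and $DA\le\Lambda$, all the numbers $\sqrt{f(e)/\mu(e)}$ lie within $C\sqrt{D\Lambda/\nu_{\min}}$ of one another. Their squares have $\mu$-average $T$, so $\sqrt T$ lies between the smallest and the largest. Finally, $|n(s,a)-f(e)/k(e)|\le2$ by Lemma 1(b). This proves Eq. (2).

At time $\tau_j$, a pair of frequency $\nu_{\min}$ has count at least $j$, and some pair has count exactly $j$. Applying Eq. (2) to these two pairs proves Eq. (3). □

### 4.3. Consequences

We begin with a deterministic analogue of RiverSwim [16]. In the path examples, all unspecified actions are loops.

**Corollary 1.** *Consider a path of $N$ edges, each with $R>1$ times as many downstream as upstream actions. For MBIE-EB, $\lim_{j\to\infty}\tau_j/j$ equals*
$$\left(\frac{\sqrt R+\gamma}{1+\gamma\sqrt R}\right)^{2N}$$
*up to factors polynomial in $N$ and $A$.*

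**Proof.** The limit is $1/\nu_{\min}$, and the profile is geometric with ratio $g(\sqrt R)$. □

For $R=4$ and $\gamma=0.95$, the cost is about $1.035^N$, against $4^N$ for the random policy. Here planning helps greatly. The next example shows that it can also create a current where there was none.

Fix an integer $d\ge1$. The *ratchet* is a path on states $0,\dots,3N$. The numbers of rightward and leftward actions on successive edges repeat the pattern
$$\big((d+1)^2,d^2\big),\qquad(d,d+1),\qquad(d,d+1).$$
We take $A=(d+1)(d+2)$, so $d=1$ uses six actions. One action at state $3N$ pays reward one with probability $N^{-4}$. All other rewards are zero.

The three biases multiply to one. Hence $\pi$ is periodic and within a factor $(1+1/d)^2$ of uniform.

**Corollary 2.** *Fix $d$, $\kappa\ge1$ and $p\in(0,1]$, and let $N\to\infty$. The following hold on the ratchet for every initial state and tie-breaking rule.*

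(a) *For every fixed $0<\gamma<1$, there is an $\alpha>1$ such that the agent receives no reward in its first $\alpha^{2N}$ steps, with probability $1-O(1/N)$.*

(b) *The expected time to the first reward is $O(N^5)$ for the random policy, for $\gamma=0$, and for $\gamma=1-1/N$.*

**Proof.** Put $x=\sqrt{1+1/d}$ and $X=x^p>1$. Over one period to the right, $h$ is divided by $\alpha=g(x)^2/g(x^2)$. Expanding gives
$$\alpha^p=\frac{(X+\gamma)^2(1+\gamma X^2)}{(1+\gamma X)^2(X^2+\gamma)}=1+\frac{\gamma(1-\gamma)(X-1)^3(X+1)}{(1+\gamma X)^2(X^2+\gamma)}.\tag{6}$$

For (a), Eq. (6) shows that $\alpha>1$. The rewarding pair has $\nu=O(\alpha^{-2N})$ and $\nu=O(\nu_{\min})$. For $T\le\alpha^{2N}$ we have $D\Lambda=O(N^3)$. By Eq. (2), a zero-reward run of this length uses that pair $O(N^3)$ times. With probability $1-O(1/N)$, that many initial draws of its reward are all zero. On this event the actual run is a zero-reward run.

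For (b), the random policy is a walk on a path with comparable edge conductances. It reaches the right end in expected time $O(N^2)$ and returns there in expected time $O(N)$. It needs $O(N^4)$ visits in expectation.

For the two stated discounts, Eq. (6) gives $1\le\alpha^N=O(1)$, so every $\nu(s,a)$ is $\Theta(1/N)$. The right side of Eq. (2) is $O(N^2\sqrt{\ln T})$. For $T\ge N^5$, a zero-reward run therefore uses the rewarding pair $\Omega(T/N)$ times. The probability of no reward by time $T$ is $\exp(-\Omega(T/N^5))$, and summing over $T$ proves the claim. □

The logarithm is the only member of our family of bonuses that escapes the ratchet. It satisfies a much more general guarantee.

**Corollary 3.** *Let $p=0$ and $\kappa\ge1$. In every reversible deterministic MDP, an action $a$ leading from $s$ to $s'$ has limiting frequency*
$$\nu(s,a)\propto\pi(s)^{1/(1+\gamma)}\,\pi(s')^{-\gamma/(1+\gamma)}.$$
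*Moreover,*
$$\tau_j\le\operatorname{poly}(j,S,A,H,\ln(2\kappa))\cdot\left(\frac{\pi_{\max}}{\pi_{\min}}\right)^{1/(2H-1)},$$
*and $\lim_{j\to\infty}\tau_j/j\ge A^{-1}(\pi_{\max}/\pi_{\min})^{1/(2H-1)}$.*

**Proof.** Put $\theta=(1-\gamma)/(1+\gamma)=1/(2H-1)$. Substituting $h^2\propto\pi^\theta$ into Definition 2 gives
$$\nu(s,a)\propto\pi(s)^\theta\big(k(\bar e)/k(e)\big)^{\gamma/(1+\gamma)}.$$
Reversibility turns this into the stated formula. The last factor lies between $A^{-1/2}$ and $A^{1/2}$, so
$$A^{-1}(\pi_{\max}/\pi_{\min})^\theta\le1/\nu_{\min}\le SA^2(\pi_{\max}/\pi_{\min})^\theta.$$
Eq. (3) gives $\tau_j\le C(j+D\Lambda)/\nu_{\min}$. Here $\Lambda$ is logarithmic in $\tau_j$, and $\ln(\pi_{\max}/\pi_{\min})\le D\ln A$. Solving for $\tau_j$ gives the upper bound. The limit equals $1/\nu_{\min}$. □

The random policy has expected return time $1/\pi_{\min}$ to its least likely state. Up to polynomial factors, planning on the logarithmic bonus takes the $(2H-1)$th root of this time.

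## 5. Analysis of symmetric MDPs

We return to MBIE-EB ($p=1$) and allow stochastic transitions. Individual actions need not have inverses. Let $\Gamma$ be the largest number of successors of a state-action pair. Let $t_c$ be the largest expected commute time between two states under the random policy.

**Theorem 2.** *Run MBIE-EB for $T$ steps in a symmetric MDP, with $0<\gamma<1$ and $\kappa>0$. For $0<\delta<1$, put $K=\max\{\kappa,1/\kappa\}$ and $\ell=\ln(4SAT/\delta)$. With probability at least $1-\delta$, every pair satisfies*
$$\left(n(s,a)^{1/4}-\Big(\frac T{SA}\Big)^{1/4}\right)^2\le CK(H+\Gamma)\Big(HSA+\frac{t_c}\gamma\Big)\ell^2.$$
*In particular, for $0<\epsilon<1$, all counts lie in $(1\pm\epsilon)T/(SA)$ if*
$$T\ge C\epsilon^{-4}SA\,K^2(H+\Gamma)^2(HSA+t_c/\gamma)^2\ell^4.$$

For fixed $\gamma,\kappa,A$ and $\Gamma$, coverage thus takes $\tilde O(St_c^2)$ steps. As an example, take any grid maze in which blocked moves leave the agent in place and each command is turned by an independent random multiple of $90^\circ$. This MDP is symmetric and has $t_c\le4SD$, where $D$ is the diameter of the maze.

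The proof starts from the observation in [10,16] that discounted return, averaged along a trajectory, is essentially average reward. So the agent's summed values are at most its collected bonuses, up to a small error (Lemma 5). Each value is also nearly as large as the value of the random policy (Lemma 4). Symmetry lets us sum these lower bounds regardless of the order of visits (Lemma 6). The two estimates are compatible only if the counts are nearly equal.

### 5.1. Bounds on the values

Define
$$L=(\Gamma+1)\ell,\qquad \xi=2HL+K,\qquad \phi(x)=\frac1{\sqrt x+2\xi},\qquad G=(1-\gamma)(I-\gamma P)^{-1}.$$
The function $\phi$ is convex and decreasing, and $G$ is a symmetric stochastic matrix. Let $x_t(s)=\frac1A\sum_an_t(s,a)$.

We may generate the run by drawing an independent sequence of successors for each pair in advance. The empirical distribution of $n$ independent draws on $\Gamma$ points satisfies $\Pr[\mathrm{KL}(\hat P_{s,a}\|P_{s,a})>u]\le(n+1)^\Gamma e^{-nu}$ [5, Chapter 11]. By a union bound, with probability at least $1-\delta/4$, this divergence is at most $L/n$ for all pairs and all $1\le n\le T$.

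Call this event $\mathcal E$. On $\mathcal E$, the variational inequality for relative entropy gives
$$\hat P_{s,a}u\le\ln P_{s,a}e^{u}+L/n\tag{7}$$
simultaneously for all functions $u$. The next two lemmas are proved in Appendix A.

**Lemma 4.** *On $\mathcal E$, we have $v_t\ge G\phi(x_t)$ for all $t\le T$.*

**Lemma 5.** *On $\mathcal E$, outside a further event of probability at most $\delta/4$,*
$$\sum_{t=1}^Tv_t(s_t)\le2\sum_{s,a}\sqrt{n(s,a)}+CKH(H+L)SA\ell.$$

### 5.2. A potential function

Let $\Phi(x)=\int_0^x\phi$. For $x\ge y\ge0$, define
$$\psi(x,y)=\psi(y,x)=\int_y^x\big(\phi(r)-\phi(x)\big)\,dr.$$
For a vector $x$ indexed by states, put
$$\Psi(x)=A\sum_s\Phi(x(s))+\frac A2\sum_{s,s'}G(s,s')\,\psi(x(s),x(s')).$$

**Lemma 6.** *Every trajectory satisfies $\Psi(x_{T+1})\le\sum_{t=1}^T(G\phi(x_t))(s_t)$.*

**Proof.** For $x<y$, we have $\partial_x\psi(x,y)=\phi(y)-\phi(x)$. For $x>y$, convexity gives
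$$\partial_x\psi(x,y)=-(x-y)\phi'(x)\le\phi(y)-\phi(x).$$
Since $G$ is symmetric and stochastic, it follows that
$$\frac{\partial\Psi}{\partial x(s)}\le A\,(G\phi(x))(s).$$
The right side is nonincreasing in $x(s)$. Step $t$ raises $x(s_t)$ by $1/A$, so it raises $\Psi$ by at most $(G\phi(x_t))(s_t)$. Finally, $\Psi(0)=0$. □

**Proof of Theorem 2.** Integration gives, for $x\le T$,
$$\int_0^x\big(r^{-1/2}-\phi(r)\big)\,dr=4\xi\ln\Big(1+\frac{\sqrt x}{2\xi}\Big)\le4\xi\ell.$$
Therefore $\Phi(x)\ge2\sqrt x-4\xi\ell$. For $T\ge x>y\ge0$, it also follows that
$$\psi(x,y)\ge\frac{(\sqrt x-\sqrt y)^2}{\sqrt x}-4\xi\ell\ge(x^{1/4}-y^{1/4})^2-4\xi\ell.$$
If counts $n_1,\dots,n_A$ have mean $x>0$, then
$$2A\sqrt x-2\sum_a\sqrt{n_a}=\sum_a\frac{(\sqrt{n_a}-\sqrt x)^2}{\sqrt x}\ge\sum_a(n_a^{1/4}-x^{1/4})^2.$$
For $x=0$, the two outer expressions vanish.

Let $u=x_{T+1}^{1/4}$. Combining these inequalities with Lemmas 4–6 yields
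$$A\langle u,(I-G)u\rangle+\sum_{s,a}\big(n(s,a)^{1/4}-u(s)\big)^2\le E,\tag{8}$$
where $E=CKH(H+\Gamma)SA\ell^2$.

On vectors with sum zero,
$$(I-G)^{-1}=I+\frac1{\gamma H}(I-P)^{-1}.$$
For $b=\mathbf 1_s-\mathbf 1_{s'}$, the commute-time identity [14, Chapter 10] says that the expected commute time between $s$ and $s'$ equals $S\langle b,(I-P)^{-1}b\rangle$. Cauchy–Schwarz and Eq. (8) give
$$(u(s)-u(s'))^2\le\frac EA\Big(2+\frac{t_c}{\gamma HS}\Big).$$
The mean of $x_{T+1}$ is $T/(SA)$, so $(T/(SA))^{1/4}$ lies between the extreme values of $u$. Together with the second term of Eq. (8), this proves the theorem. □

Symmetry cannot be replaced by approximate symmetry. For large $d$, the ratchet has $P(s,s')/P(s',s)$ arbitrarily close to one on every edge, yet Corollary 2 applies.

## 6. Conclusion

Beyond its horizon, MBIE-EB is governed by the local biases of its environment. When there are none, it spreads evenly in polynomial time. Otherwise it distorts each bias nonlinearly, which can help or hurt by an exponential factor. In reversible deterministic MDPs, the logarithmic bonus weakens all biases by the same power and creates no new ones.

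We do not claim that our polynomial factors are tight. The exact frequencies in asymmetric stochastic MDPs, including RiverSwim itself, remain open. We also do not know whether Theorem 2 holds when $P$ is only doubly stochastic.

## Appendix A. Proofs

Both proofs absorb estimation error into a nonlinear transform of the value. A related use of variance terms appears in [13].

**Proof of Lemma 4.** Fix $t$, and put $\zeta=e^{-\xi v_t}$ and $w=\xi^{-1}\min\{1-\zeta,1/2\}$. Then $w\le v_t$. We claim that every pair, with current count $n$, satisfies
$$w(s)\ge(1-\gamma)\phi(n)+\gamma P_{s,a}w.\tag{9}$$

If $w(s)=1/(2\xi)$, this holds because $\phi$ and $w$ are at most $1/(2\xi)$. Otherwise $v_t(s)<1/\xi\le\kappa$, so $n\ge1$. Apply Eq. (7) to $-\xi v_t$, and use $\gamma L\le(1-\gamma)\xi/2$:
$$\zeta(s)\le\exp\!\Big[-(1-\gamma)\xi\Big(\frac1{\sqrt n}-\frac1{2n}\Big)\Big](P_{s,a}\zeta)^\gamma\le(1-\gamma)e^{-\xi/(\sqrt n+1)}+\gamma P_{s,a}\zeta.$$
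The second step uses $1/\sqrt n-1/(2n)\ge1/(\sqrt n+1)$ and the weighted AM–GM inequality. Since $1-e^{-r}\ge r/(1+r)$ and $\xi\ge1$, we have $1-e^{-\xi/(\sqrt n+1)}\ge\xi\phi(n)$. This proves Eq. (9).

Average Eq. (9) over actions. By convexity of $\phi$, we get $w\ge(1-\gamma)\phi(x_t)+\gamma Pw$. Iterating gives $w\ge G\phi(x_t)$. □

**Proof of Lemma 5.** All values lie in $[0,K]$. Put $y_t=K(e^{v_t/K}-1)$, so that
$$v_t+\frac{v_t^2}{2K}\le y_t\le v_t+\frac{v_t^2}K\le2v_t.$$
Let $X_t=y_t(s_{t+1})$, and let $\mathbb E_t$ condition on the history through the choice of $a_t$.

Suppose the chosen pair has count $n\ge1$. Eqs. (1) and (7), followed by AM–GM, give
$$e^{v_t(s_t)/K}e^{-L/n}\le(1-\gamma)e^{1/(K\sqrt n)}+\gamma P_{s_t,a_t}e^{v_t/K}.$$
Using $e^{-L/n}\ge1-L/n$, we obtain
$$y_t(s_t)\le\frac{1-\gamma}{\sqrt n}+\gamma\,\mathbb E_tX_t+\frac{4KL}n.\tag{10}$$
For the at most $SA$ first experiences, we use $y_t(s_t)\le2K$ instead.

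Let $\eta=1/(8KH)$. Since $e^{-r-r^2}\le1-r$ on $[0,1/2]$, the exponential of the partial sums of $\eta(\mathbb E_tX_t-X_t-\eta X_t^2)$ is a supermartingale. Thus, with probability at least $1-e^{-\ell}\ge1-\delta/4$,
$$\sum_t\mathbb E_tX_t\le\sum_t(X_t+\eta X_t^2)+8KH\ell.$$
Moreover, $\eta y_t^2\le(1-\gamma)v_t^2/(2K)\le(1-\gamma)(y_t-v_t)$. Hence $X_t+\eta X_t^2\le Y_t(s_{t+1})$, where
$$Y_t=y_t+(1-\gamma)(y_t-v_t).$$
This is a $5$-Lipschitz function of $v_t$ with values in $[0,3K]$.

Updating a pair with count $n\ge0$ changes the Bellman operator at $v_t$ by at most $K/(n+1)$. By contraction, $\|v_{t+1}-v_t\|_\infty\le HK/(n+1)$, and these changes sum to at most $HKSA\ell$. Shifting the time index therefore gives
$$\sum_t\mathbb E_tX_t\le\sum_tY_t(s_t)+CKHSA\ell.$$

Sum Eq. (10), insert this bound, and divide by $1-\gamma$:
$$\sum_t\big[(1-\gamma)y_t+\gamma v_t\big](s_t)\le2\sum_{s,a}\sqrt{n(s,a)}+CKH(H+L)SA\ell.$$
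The lemma follows because $y_t\ge v_t$. □
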